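# Measuring Guidance Bias Without Ground Truth: Polynomial-Time Evidence Estimation for Diffusion Priors under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

To trust a guided diffusion sampler on a given scan, one must be able to measure its error from that scan. The intrinsic bias of Bell et al. bounds this error, but it contains the unknown log-evidence $\log Z$. We study when $\log Z$ can be computed from the prior's denoiser. We assume $m$ Gaussian random measurements at bounded signal-to-noise ratio, an image of polynomial dimension drawn from the prior, and a denoiser with uniform inverse-polynomial accuracy. Let $J$ be the mutual information between image and measurements, and fix $\eta>0$.

We give a polynomial-time algorithm that, for every such prior, estimates $\log Z$ to within $O(\log m)$ with high probability. It succeeds at all but a vanishing fraction of noise levels if $J\le m^{1-\eta}$, and at any prescribed noise level if $J\le m^{2/3-\eta}$. The exponent $2/3$ is sharp for algorithms with black-box access to a slightly noisy denoiser: when $J$ may reach $m^{2/3+\eta}$, polynomially many calls leave an error of order at least $m^{1/3+2\eta}$. In the same model, posterior sampling is already intractable when $J$ may reach $m^{1/2+\eta}$. The bias can therefore be measured in regimes where it cannot be efficiently removed.

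## 1 Introduction

Diffusion models are widely used as image priors, and translation models extend them to exploit a second imaging modality. Their samplers incorporate the measurements through approximate likelihood guidance, so the output need not follow the posterior. A useful measure of this error has three properties: *(i)* it needs *no ground truth*; *(ii)* it is *efficiently computable*; and *(iii)* it is *valid for general priors*, including those on which the sampler fails.

Bell, Liu, Chen and Sun [1] proposed such a measure in their framework of Generative Translation Priors (GTP). They bound the Kullback–Leibler (KL) error of a guided diffusion by its accumulated *intrinsic bias*. This is an average over the sampler's trajectories plus the logarithm of the evidence
$$Z=\int \ell(x)\,p(dx),$$
where $p$ is the prior and $\ell$ the likelihood. They estimate $Z$ by a harmonic mean, whose justification requires samples from the true posterior. The criterion thus depends on the accuracy it is meant to test. The underlying difficulty is that an upper bound on $Z$ must account for posterior modes that the sampler never visits.

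We resolve this difficulty for Gaussian random measurements of an image drawn from the prior, at bounded signal-to-noise ratio (SNR) and with a uniformly accurate denoiser. The prior's only other constraint is a bound on the information $J$ carried by the $m$ measurements. Our contributions are the following.

- **Evidence in polynomial time.** We estimate $\log Z$ to within $O(\log m)$. This holds at almost all noise levels when $J\le m^{1-\eta}$, and at any prescribed level when $J\le m^{2/3-\eta}$. One estimate supplies the missing term in the intrinsic bias of every guidance scheme.
- **A sharp limit on reference-free assessment.** At a prescribed noise level, the exponent $2/3$ is optimal for black-box algorithms with a slightly noisy denoiser. Beyond it, neither $\log Z$ nor the true KL error of a sampler can be estimated within $m^{1/3}$ for all priors using polynomially many calls.
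- **A separation from sampling.** In the same query model, posterior sampling is intractable once $J$ may reach $m^{1/2+\eta}$. The first result therefore cannot be obtained by first sampling the posterior.

## 2 Background

We first fix the model and the form of access to the prior. We then recall the intrinsic bias and review related work.

### 2.1 Inverse Problems & Bayesian Evidence

Fix a constant $\kappa\ge2$. Let $m\le n\le m^\kappa$, and let $p$ be any probability measure on the ball of radius $\kappa$ in $\mathbb R^n$. We observe $A$ and
$$y=Ax^*+\tau z,\qquad x^*\sim p,\quad z\sim\mathcal N(0,I_m),\quad \tau^2\in[1,2],\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and $x^*,A,z$ are independent. The SNR per measurement is at most $\kappa^2$.

Write $\phi_v$ for the density of $\mathcal N(0,vI)$ and $\phi=\phi_1$. The likelihood is $\ell(x)=\phi_{\tau^2}(y-Ax)$, and the posterior is $\pi=\ell p/Z$. Let $J$ be the mutual information $I(x^*;y\mid A)$ at $\tau=1$, in nats. For example, $J=O(k\log m)$ if $p$ is generated from the unit ball of $\mathbb R^k$ by a map with polynomial Lipschitz constant.

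### 2.2 Translation Models as Denoisers

For $\theta\in\mathbb R^n$ and $s\ge0$, define
$$\Lambda(\theta,s)=\log\int e^{\langle\theta,x\rangle-s\|x\|^2/2}\,p(dx),\qquad D=\nabla_\theta\Lambda .$$
Then $D(\theta,s)$ is the optimal denoiser at input $\theta/s$ and noise variance $1/s$. An **$\varepsilon$-oracle** answers a query $(\theta,s)$ with a vector within $\varepsilon$ of $D(\theta,s)$. Its error may depend on $p$, on the query, and on fresh randomness. Algorithms access $p$ only through this oracle.

In a diffusion bridge [2], the intermediate state is a known linear combination of the source image, the target image and Gaussian noise. After subtracting the source term, the network evaluates $D$ for the law $p$ of the target *given the source*. Our results apply to this conditional prior. On average, conditioning on the source reduces $J$ by $I(\text{source};y\mid A)$.

### 2.3 The Intrinsic Bias

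Consider a prior diffusion with drift $b$, diffusion coefficient $\sigma_t$ and marginals $p_t$. GTP adds the drift $-\frac12\sigma_t^2\nabla g$, where we take $g(\cdot,0)=0$ and $g(\cdot,T)=-\log\ell$. Let $\hat\pi_t$ be the guided marginals, started from $p_0$. Under the regularity assumed there, Theorem 1 of [1] and its proof give
$$\mathsf{KL}(\hat\pi_T\,\|\,\pi)\le\mathcal B:=\mathcal F+\log Z,\qquad 
\mathcal F=\int_0^T\mathbb E_{\hat\pi_t}\Big[\partial_tg+\big(b-\tfrac{\sigma_t^2}{2}\nabla\log p_t\big)\cdot\nabla g\Big]dt.\tag{2}$$
The term $\mathcal F$ is an average over the sampler's own trajectories.

### 2.4 Related Methods

**Evidence Estimators and Diagnostics.** Wang and Bouman [3] estimate the evidence of a diffusion prior along posterior time marginals, which requires samples from those marginals. Bidirectional Monte Carlo [4] bounds $\log Z$ from above using an exact posterior sample, as is available for simulated data. Qiu et al. [5] propose a kernel Stein diagnostic that needs no ground truth. We know of no earlier polynomial-time, two-sided guarantee on the evidence for general priors in model (1).

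**Free Energy Formulas.** For Gaussian designs, replica and TAP formulas determine the log-evidence to leading order under product or spherical priors [6–9]. Bencs et al. [10] approximate spin-glass partition functions in quasipolynomial time, including regimes where sampling is believed to be hard. These results use the structure of the reference measure. We allow arbitrary dependence between pixels and obtain logarithmic error on the observed instance, but we require $J\ll m$.

**Complexity of Sampling.** Posterior sampling is hard for suitably chosen priors and operators [11–13]. It is tractable for structured priors, such as locally log-concave or sparse ones [14, 15]. Query lower bounds for unconditional sampling appear in [16, 17]. The latter also uses random codebooks.

## 3 Ground-Truth-Free Evidence Estimation

We first construct an estimator that rarely overestimates $Z$. We then show that it also comes close to $Z$, and finally prove limits on all algorithms.

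### 3.1 Construction of the Estimator

Fix $x_0$ of norm $\kappa+2$. Replace $x^*$ by $x^*+x_0$, $y$ by $y+Ax_0$, and $D$ by $x_0+D(\theta-sx_0,s)$. This preserves $Z$ and $J$. For Algorithm 1 and its analysis, we may therefore assume $2\le\|x\|\le R:=2\kappa+2$ on the support of $p$.

Write $P_V$ and $P_V^\perp$ for the projections onto a subspace $V$ and its complement. In any Euclidean space, let $\nu$ be the rotation-invariant density whose radius has density $(1+r)^{-2}$.

**Algorithm 1 (one trial).** Set $K=\lceil2/\eta\rceil+1$, $V_0=\{0\}$, $U_{-1}=\{0\}$, $a_0=y$ and $(\theta,s)=(0,0)$. For $k=0,\dots,K$:

1. If $k\ge1$, query the oracle at $(\theta,s)$ to get $\hat x_k$. By a fixed rule, choose a unit vector $e_k\perp V_{k-1}$ such that $V_k=V_{k-1}\oplus\mathbb Re_k$ contains $\hat x_k$. Set $a_k=P_{U_{k-1}}^\perp Ae_k$.
2. Set $o_k=a_k/\|a_k\|$, $U_k=U_{k-1}\oplus\mathbb Ro_k$ and $w_k=P_{V_k}^\perp A^\top o_k$.
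3. Draw $\gamma_k$ uniformly from $\{\pm1,\dots,\pm m\}$, and draw $\zeta_k\sim\mathcal N(0,mP_{V_k})$.
4. Update $\theta\leftarrow\theta+\gamma_k(w_k+\zeta_k)$ and $s\leftarrow s+\gamma_k^2$.

With the densities of $a_k$ taken on $U_{k-1}^\perp$, return
$$\tilde Z=e^{\Lambda(\theta,s)}\,\nu(y)\prod_{k=1}^K\frac{\nu(a_k)}{\phi(a_k)}\,e^{-\|\zeta_k\|^2/2}.$$

The value $\Lambda(\theta,s)$ is obtained by numerical integration using the denoiser. The estimator $\hat Z$ is the largest value returned by polynomially many independent trials.

**Proposition 1.** *In model (1), for every prior and every $\tau$, we have $\mathbb E[\tilde Z/Z]\le1$.*

*Proof.* See Supplement A.1. ∎

Poor guesses in step 3 are therefore harmless, and one good trial is enough.

### 3.2 Theoretical Analysis of the Estimator

**Theorem 1.** *For every $\kappa\ge2$ and $\eta\in(0,1/6]$ there are $C,c>0$ such that the following holds for large $m$. In model (1), assume access to an $m^{-C}$-oracle, and assume either*

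*(a) $\tau=1$ and $J\le m^{2/3-\eta}$; or*

*(b) $\tau^2$ is independently uniform on $[1,2]$ and $J\le m^{1-\eta}$.*

*Then $\hat Z$ is computed with at most $m^C$ oracle calls and arithmetic operations, and*
$$\Pr\big(|\log\hat Z-\log Z|\le C\log m\big)\ge1-m^{-c}.$$

*Proof.* See Supplement A.2. ∎

By rescaling, (a) covers any prescribed noise level with bounded SNR. By Markov's inequality, (b) gives success probability $1-m^{-c/2}$ for all $\tau^2$ outside a set of measure $m^{-c/2}$. The algorithm needs neither $\tau$ nor the value of $J$. Combining the theorem with (2) gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-m^{-c}$, every guidance scheme satisfying (2) obeys*
$$|\mathcal F+\log\hat Z-\mathcal B|\le C\log m,\qquad \mathsf{KL}(\hat\pi_T\,\|\,\pi)\le\mathcal F+\log\hat Z+C\log m .$$

Any simulation error in $\mathcal F$ adds to these bounds.

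The idea of the proof is that a well-guessed trial follows the denoising path of $x^*$ to a precision $s$ of order $m$. This path is a martingale, so it moves rapidly on a set of precisions of length only about $J$. If the trial stops outside this set, the unexplored part of $A$ can raise the evidence by only a polynomial factor. A random noise level spreads the stopping point over a range of length about $m$. At a fixed noise level, perturbing one gain $\gamma_k$ still spreads it over a range of about $m/\sqrt J$. Requiring these ranges to exceed $J$ gives the two conditions.

### 3.3 Limits of Assessment & Sampling

The next two results count oracle calls only. Computation between calls is unrestricted.

**Theorem 2.** *Fix $\eta\in(0,1/3)$. Let $\tau=1$, $n=m^2$ and $J_0=m^{2/3+\eta}$. For every estimator $\hat Z$ making at most $\exp(m^\eta)$ calls, there are a prior on the unit ball with $J\le J_0$ and an $\exp(-m^\eta)$-oracle such that*
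$$\Pr\Big(|\log\hat Z-\log Z|\ge\frac{J_0^2}{3m}\Big)\ge\frac12-o(1).$$
*The same bound holds for estimating $\mathsf{KL}(\pi_\circ\|\pi)$, where $\pi_\circ$ is an explicit distribution determined by $(A,y)$.*

*Proof.* See Supplement A.3. ∎

At the exponent $2/3$, the best worst-case error thus jumps from $O(\log m)$ to more than $m^{1/3}$. The second assertion shows that no other criterion for estimating the KL error avoids this obstruction.

**Theorem 3.** *Fix $\eta\in(0,1/2)$. Let $n=m^2$, $J_0=m^{1/2+\eta}$ and $R_0=\sqrt{2J_0/m}$. Let $\tau^2$ be fixed or uniform in $[1,2]$. For every sampler making at most $\exp(m^\eta)$ calls, there are a prior on the sphere of radius $R_0$ with $J\le J_0$, an $\exp(-m^\eta)$-oracle, and a data-dependent set $\mathcal G$ such that the output $\hat x$ satisfies*
$$\mathbb E\,\pi(\mathcal G)=1-o(1),\qquad \Pr\big(\operatorname{dist}(\hat x,\mathcal G)\le R_0/2\big)=o(1).$$

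*Proof.* See Supplement A.4. ∎

Theorem 1(b) applies to all these priors. Theorem 1(a) applies to them when the $\eta$ of Theorem 3 is below $1/6$.

## 4 Conclusion

For Gaussian measurements at bounded SNR, an accurate denoiser suffices to compute the evidence term of the intrinsic bias to logarithmic accuracy. Nearly linearly many measurements in $J$ suffice at almost all noise levels. At a prescribed level, the threshold in the query model is $m=J^{3/2+o(1)}$.

These are complexity results. The polynomial in Theorem 1 has large degree, and we report no experiments. We do not treat misspecified priors, structured operators such as CT projections, or additive accuracy $o(1)$.

# Supplementary Material

## A Technical Proofs

**Notations.** Constants $C,c>0$ depend only on $\kappa,\eta$ and may change between lines. We take $m$ large. An event is *likely* if it has probability at least $1-Cm^{-c}$.

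Several techniques come from earlier work.

- Conditioning on the iterates follows Bolthausen and Bayati–Montanari [18, 19].
- The denoising path is Eldan's stochastic localization, in the form of [20].
- The gain perturbation is inspired by Le Cam's simulation of additional observations [21].
- The decomposition by overlap follows [22].
- The interpolation adapts those of Guerra [23] and Franz–Leone [24], with a concave test function as in Kahane's comparison inequality.

### A.1 Proof of Proposition 1

For a point $x$, put
$$\delta_k=P_{V_k}^\perp x,\qquad v_k=\tau^2+\|\delta_k\|^2,\qquad \Sigma_k=I-\delta_k\delta_k^\top/v_k\ \text{ on }V_k^\perp .$$
Set $\sigma_0^2=v_0$ and $\bar\gamma_0=\|y\|/v_0$. For $k\ge1$, set $\sigma_k^2=v_k/v_{k-1}$ and $\bar\gamma_k=-\langle e_k,x\rangle\|a_k\|/v_k$. With $\chi_k=\|a_k\|/\sigma_k$ and $1/v_{-1}=0$,
$$\bar\gamma_k^2=\chi_k^2\,(1/v_k-1/v_{k-1}).\tag{3}$$
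Regard $B_k=P_{U_k}^\perp AP_{V_k}^\perp$ as a matrix with $m-k-1$ rows in $V_k^\perp$. Put $m'=m-K-1$ and
$$M(x)=(v_K/\tau^2)^{m'/2}\exp\big(-\|B_K\delta_K\|^2/2\tau^2\big).$$

**Lemma 1.** *Condition on $x^*=x$ and $\tau$, and let the guesses in step 3 depend on $x$, the past and independent randomness.*

- *Given the past, $a_k\sim\mathcal N(0,\sigma_k^2I_{m-k})$.*
- *Given also $a_k$, we have $w_k\sim\mathcal N(\bar\gamma_k\delta_k,\Sigma_k)$.*
- *Given also $w_k$, the rows of $B_k$ are independent $\mathcal N(0,\Sigma_k)$.*

*Moreover, for every $x$,*
$$\ell(x)=M(x)\,\phi_{\sigma_0^2}(y)\prod_{k=1}^K\frac{\phi_{\sigma_k^2}(a_k)}{\phi(a_k)}\prod_{k=0}^K\frac{\mathcal N(w_k;\bar\gamma_k\delta_k,\Sigma_k)}{\phi(w_k)}.\tag{4}$$

*Proof.* Given $y$, the rows of $A$ are independent $\mathcal N(y_ix/v_0,\Sigma_0)$. Rotating $\mathbb R^m$ so that $o_0$ is the first axis proves the case $k=0$.

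Inductively, a row of $B_{k-1}$ has density proportional to $\exp(-\|b\|^2/2-\langle b,\delta_{k-1}\rangle^2/2\tau^2)$. Its coordinate $b_e$ along $e_k$ has variance $v_k/v_{k-1}$. Given $b_e$, the remainder is $\mathcal N(-\langle e_k,x\rangle b_e\delta_k/v_k,\Sigma_k)$. Rotating $o_k$ to the first axis completes the induction.

For (4), the component of $y-Ax$ along $o_k$ is $\bar\gamma_kv_k-\langle w_k,\delta_k\rangle$, and its component in $U_K^\perp$ is $-B_K\delta_K$. Also,
$$\frac{\mathcal N(w_k;\bar\gamma_k\delta_k,\Sigma_k)}{\phi(w_k)}=\frac{\sqrt{v_k}}{\tau}\exp\Big(\frac{\bar\gamma_k^2v_k}2-\frac{(\bar\gamma_kv_k-\langle w_k,\delta_k\rangle)^2}{2\tau^2}\Big).$$
The factor involving $a_k$ in (4) has exponent $-\bar\gamma_k^2v_k/2$, and the powers of the $v_k$ telescope. ∎

Expanding $\Lambda$ gives $\tilde Z=\int\tilde\ell\,dp$, where
$$\tilde\ell(x)=\nu(y)\prod_{k=1}^K\frac{\nu(a_k)}{\phi(a_k)}\prod_{k=0}^K\frac{\phi(w_k-\gamma_k\delta_k)}{\phi(w_k)}\,e^{-\|\zeta_k-\gamma_kP_{V_k}x\|^2/2}.\tag{5}$$
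Since $Z$ is the density of $y$ given $A$, we have $\mathbb E[\tilde Z/Z]=\int\mathbb E\tilde Z\,dy$, where on the right $y$ is fixed and $A$ is standard Gaussian. Under this law, $a_k$ for $k\ge1$ and all $w_k$ are conditionally standard Gaussian, by Lemma 1 with zero signal. Each ratio in (5) therefore has conditional mean one. The exponential factors are at most one, and $\int\nu=1$. ∎

### A.2 Proof of Theorem 1

In case (a), let $\Omega=m^{2/3}$ and let $\Delta$ be independently uniform on $[0,\Omega]$. In case (b), let $\Omega=m$ and $\Delta=0$. In both cases $J+\sqrt m\le2\Omega m^{-\eta}$. Put
$$\rho=\Omega m^{-1-\eta/2},\qquad \omega=m^{-\eta/4},\qquad h_0=\sqrt{m\log m},\qquad t_-=\frac{m}{2(2+R^2)} .$$
From now on, $\delta_k,v_k,\Sigma_k,\sigma_k,\bar\gamma_k,\chi_k$ are evaluated at $x^*$.

#### Step 1: An informed trial

Let $\mathbb P_0$ be the joint law of the instance and one trial. For the analysis, define an *informed* trial, with law $\mathbb P$, by replacing step 3 with
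$$\gamma_k=\operatorname{sgn}(\bar\gamma_k)\Big(\Big\lfloor\sqrt{\bar\gamma_k^2+\Delta_k}\Big\rfloor+1\Big),\qquad \zeta_k\sim\mathcal N(\gamma_kP_{V_k}x^*,P_{V_k}).$$
Here $\operatorname{sgn}0=1$. We set $\Delta_1=\Delta$ if $\|\delta_1\|^2\le\rho$ and $\bar\gamma_1^2\ge m/4$, and $\Delta_k=0$ in all other cases. Then
$$|\gamma_k-\bar\gamma_k|\,\|\delta_k\|\le R+\Delta\sqrt{\rho/m}\le C.\tag{6}$$

Let $\mathcal E$ be the likely event that $|\chi_k^2-m|\le h_0$ for all $k$. On $\mathcal E$, (3) gives $|\gamma_k|\le2\sqrt m$. Each informed guess then has density at most $Cm^{1+k/2}$ relative to the blind guess. Hence, for every event $\mathcal A$ concerning the instance and trial,
$$\mathbb P(\mathcal A\cap\mathcal E\mid\tau,x^*,A,y)\le m^C\,\mathbb P_0(\mathcal A\mid\tau,x^*,A,y).\tag{7}$$

Define a law $\mathbb Q$ on the informed trial and $B_K$ by changing the conditional law of $w_k$ in Lemma 1 to $\mathcal N(\gamma_k\delta_k,I)$. All other conditional laws are unchanged. We have $\mathcal N(w;\bar\gamma_k\delta_k,\Sigma_k)\le\sqrt{v_k}\,\phi(w-\bar\gamma_k\delta_k)$. By (6), each factor of $d\mathbb P/d\mathbb Q$ therefore has bounded conditional second moment, and
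$$\mathbb E_{\mathbb P}\frac{d\mathbb P}{d\mathbb Q}=\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le C.\tag{8}$$
By Cauchy–Schwarz, events likely under $\mathbb Q$ are likely under $\mathbb P$.

Under $\mathbb Q$, the increment $\gamma_k(w_k+\zeta_k)$ is conditionally $\mathcal N(\gamma_k^2x^*,\gamma_k^2I)$. We can thus realize the state after round $k$ as $(\theta_{s_k},s_k)$, where
$$\theta_t=tx^*+W_t,\qquad s_k=\sum_{j\le k}\gamma_j^2 .$$
Here $W$ is a Brownian motion independent of $x^*,\tau,\Delta$, the $\chi_k$ and the oracle's randomness. The $s_k$ are integer stopping times for the filtration of $W$ enlarged by these variables. We condition on the oracle's randomness throughout Steps 2–4.

#### Step 2: Regularity of the denoising path

Put $D_t=D(\theta_t,t)=\mathbb E[x^*\mid\theta_u,\,u\le t]$, a martingale in the filtration of $\theta$. Call an integer $t\in[t_-,3m]$ *stable* if
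$$\|D_u-D_t\|^2\le\omega^2(|u-t|+h_0)/m\qquad\text{for all }u\ge t_- .$$
Write $\bar D_{i,j}=(j-i)^{-1}\int_i^jD_u\,du$. A subspace is *admissible at time $a$* if it has the form $V+\operatorname{span}(u_1,u_2)$, where:

- $V$ is built by the rule in step 1 from at most $K$ queries $(\theta_j,j)$ with integers $j\le a$;
- each of $u_1,u_2$ is some $D_j$ or $\bar D_{i,j}$ with integer indices at most $a$.

**Lemma 2.** *The following events are likely.*

*(i) $\|x^*-D_u\|^2\le\rho/4$ for all $u\ge t_-$.*

*(ii) At most $\omega\Omega$ integers in $[t_-,3m]$ are unstable.*

*(iii) For every stable $t$, every $h\in[h_0,m^{3/2}]$, and every $Y\ni D_t$ admissible at time $t+h$, we have $\|P_Yx^*-D_t\|^2\le C\omega h/m$.*

*Proof.* We first show that
$$M_0:=\mathbb E\|x^*-D_{t_-}\|^2\le C(J+\sqrt m)/m.\tag{9}$$
In model (1) with $\tau=1$, Lemma 1 gives
$$A^\top y/m=(\chi_0^2/m)\,x^*+(\|y\|/m)\,\Sigma_0^{1/2}G,$$
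with $G$ standard Gaussian and independent of $(x^*,y)$. Add Gaussian noise of variance $(1/t_--\|y\|^2/m^2)_+$ and call the result $u$. Now replace $\chi_0^2/m$ by $1$, $\Sigma_0$ by $I$, and $\|y\|/m$ by $\min(\|y\|/m,t_-^{-1/2})$. The second change has rank one, and the third matters with probability at most $e^{-cm}$. We obtain $u^\circ\sim\mathcal N(x^*,I/t_-)$ with $\mathbb E\|u-u^\circ\|\le C/\sqrt m$.

The function $\iota(x,u)=t_-\langle u,x\rangle-t_-\|x\|^2/2-\Lambda(t_-u,t_-)$ is $2Rt_-$-Lipschitz in $u$ and satisfies $\int e^{\iota(x,u)}p(dx)=1$. Data processing and nonnegativity of KL give
$$J\ge\mathbb E\,\iota(x^*,u)\ge I(x^*;u^\circ)-C\sqrt m .$$
By the I-MMSE identity [25], $I(x^*;u^\circ)=\frac12\int_0^{t_-}\mathbb E\|x^*-D_t\|^2dt\ge t_-M_0/2$. This proves (9). Doob's inequality then gives (i).

For (ii), suppose that $u$ witnesses the instability of $t$. Choose a power of two $h$ with $h/2\le|u-t|+h_0\le h$. Since $\|D_u\|\le R$, only $O(\log m)$ values of $h$ can occur. Both times lie in an interval $[t_-+jh,\,t_-+(j+2)h]$ with $j\ge0$, on which the squared oscillation of $D$ exceeds $\omega^2h/2m$.

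By Doob's inequality, this has probability at most $Cm/(\omega^2h)$ times the expected squared increment over the interval. These expectations sum over $j$ to at most $2M_0$, and each interval contains at most $3h$ integers. The expected number of unstable integers is therefore at most
$$CmM_0\,\omega^{-2}\log m\le C\omega^2\Omega\log m .$$
Markov's inequality gives (ii).

For (iii), fix positive integers $a,b\le m^2$ and an index list defining a space $Y$ admissible at time $a$. The vector $G=P_Y(W_{a+b}-W_a)/\sqrt b$ is conditionally standard Gaussian in dimension at most $K+2$. Since $P_Yx^*+G/\sqrt b$ is determined by $\theta$ up to time $a+b$,
$$\sqrt b\,P_Y(x^*-D_{a+b})=\mathbb E[G\mid\theta_u,\,u\le a+b]-G .$$
Jensen's inequality gives $\mathbb E\exp(b\|P_Y(x^*-D_{a+b})\|^2/16)\le C$. There are at most $m^C$ choices of indices. It is thus likely that $\|P_Y(x^*-D_{a+b})\|^2\le C(\log m)/b$ for all of them.

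Take $a=\lceil t+h\rceil$ and $b=\lceil h/\omega\rceil$. As $h^2\ge m\log m$, this bound is at most $C\omega h/m$. Stability gives the same bound for $\|D_{a+b}-D_t\|^2$. ∎

#### Step 3: The trial stops near a stable time

**Lemma 3.** *It is likely under $\mathbb Q$ that $\|\delta_K\|^2\le\rho$ and that, for every integer $h\in[h_0,m]$,*
$$\langle\bar D_{s_K,s_K+h},\,\delta_K\rangle\le C\omega h/m .$$

*Proof.* Work on $\mathcal E$ and the events of Lemma 2, and put $E_t=\|x^*-D_t\|^2$. Take $t,h,Y$ as in (iii). Let $Y'\subset Y$ be a point or a subspace within distance $C\sqrt{\omega h/m}$ of $D_t$. Pythagoras' theorem, applied at $P_Yx^*$, gives
$$|\operatorname{dist}(x^*,Y')^2-E_t|\le C\omega h/m.\tag{10}$$

Define $\Gamma(t)=t-\Delta-m/(\tau^2+E_t)$. For stable $t<t'$, (10) with $Y'=\{D_{t'}\}$ gives
$$|\Gamma(t')-\Gamma(t)|\le2(t'-t)+h_0 .$$
The function $\Gamma$ is negative on $[t_-,m/3]$ and positive on $[2m,3m]$. Both intervals contain stable integers. Hence there are consecutive stable integers $t<t'$ with $|\Gamma(t)|\le2(t'-t)+h_0$.

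Given $(x^*,W)$, each $\Gamma(t)$ has density at most $C/\Omega$, through $\Delta$ in case (a) and through $\tau^2$ in case (b). The gaps longer than $h_0$ between consecutive stable integers have total length at most $2\omega\Omega$. The probability that some such gap satisfies $|\Gamma(t)|\le3(t'-t)$ is therefore at most $C\omega$. So it is likely that some stable $t$ has $|\Gamma(t)|\le3h_0$. Fix this $t$.

By (3), $s_0\ge t_-$. Then (i) gives $\|\delta_K\|^2\le\|\delta_1\|^2\le\rho$. Since $\|x^*\|\ge2$, (3) also gives $\bar\gamma_1^2\ge m/4$. Thus $\Delta_1=\Delta$, and summing (3) yields
$$s_k=\Delta+m/v_k+O(h_0)\qquad(1\le k\le K).$$
Apply (10) with $Y'=V_{k+1}$, $Y=V_{k+1}+\mathbb RD_t$ and $h=|s_k-t|+h_0$. This is allowed because $\|\hat x_{k+1}-D_t\|\le\omega\sqrt{h/m}+m^{-C}$. We get
$$|s_{k+1}-t|\le C\omega|s_k-t|+Ch_0 .$$
Since $\omega^{K-1}\le m^{-1/2}$, both $s_{K-1}$ and $s_K$ lie within $Ch_0$ of $t$.

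Finally, let $\bar D=\bar D_{s_K,s_K+h}$ and $Y=V_K+\operatorname{span}(\bar D,D_t)$. By stability and (iii), the points $\bar D$, $\hat x_K$ and $P_Yx^*$ are all within $C\sqrt{\omega h/m}$ of $D_t$. The claim follows from
$$\langle\bar D,\delta_K\rangle=\langle\bar D-\hat x_K,P_Y\delta_K\rangle,\qquad \|P_Y\delta_K\|=\operatorname{dist}(P_Yx^*,V_K)\le\|P_Yx^*-\hat x_K\|.\qquad∎$$

#### Step 4: The unexplored part of the matrix

Let $q=\tilde\ell p/\tilde Z$, so that $q(dx)\propto e^{\langle\theta_{s_K},x\rangle-s_K\|x\|^2/2}p(dx)$. Write $\delta(x)=P_{V_K}^\perp x$, $\bar x=P_{V_K}x^*$ and $r(x)=\langle\delta(x),\delta_K\rangle$. Define
$$S=\big\{x\in\operatorname{supp}p:\ \|P_{V_K}x-\bar x\|\le1/m,\ \ \|\delta(x)\|^2\le\|\delta_K\|^2+1/m,\ \ r(x)\ge-1/m\big\}.$$

**Lemma 4.** *It is likely under $\mathbb Q$ that $\int_SM\,dq\le m^C$.*

*Proof.* Condition on $x^*,\tau,\Delta$ and the trial, and assume $\|\delta_K\|^2\le\rho$. The rows $b_i$ of $B_K$ are independent $\mathcal N(0,\Sigma_K)$. Extend them to an infinite independent sequence. Let $\psi_i(x)$ be $\exp(-\langle b_i,\delta(x)\rangle^2/2\tau^2)$ divided by its mean, so that $M(x)=\mathbb E[M(x)]\prod_{i\le m'}\psi_i(x)$.

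Put $\lambda=m'/2\tau^4$ and $d_x=\Sigma_K^{1/2}\delta(x)/\tau$. For $x,x'\in S$ we have $\|d_x\|^2\le2\rho$, and Gaussian integration gives
$$\mathbb EM(x)=\Big(\frac{\tau^2+\|\delta(x)\|^2}{\tau^2+\|\delta(x)\|^2-r(x)^2/v_K}\Big)^{m'/2}\le e^{\lambda r(x)^2},\tag{11}$$
$$\psi_i(x)\le1+\rho,\qquad \mathbb E\,\psi_i(x)\psi_i(x')=\Big(1-\frac{\langle d_x,d_{x'}\rangle^2}{(1+\|d_x\|^2)(1+\|d_{x'}\|^2)}\Big)^{-1/2}.\tag{12}$$

By (11) and Markov's inequality, it is likely that the part of $S$ with $\lambda|r|\le h_0$ contributes at most $m^C$. The rest is covered by $O(\log m)$ shells
$$S_h=\{x\in S:\ h\le2\lambda r(x)\le5h/4\},$$
where $h$ runs over a fixed set of integers in $[h_0,m]$. It suffices to show that, for each shell, $\int_{S_h}M\,dq\le1$ is likely. Put $H=h^2/4\lambda$, so that $H\ge h^2/2m\ge\frac12\log m$. On $S_h$,
$$\lambda r^2\le hr-15H/16.\tag{13}$$

*Interpolation.* Let $G\in\mathbb R^n$ and $G_0\in\mathbb R$ be standard Gaussian, and let $N_\alpha$ be a Poisson process of rate $0.99m'$, all independent. For $\alpha\in[0,1]$, set
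$$T_\alpha=e^{0.6(1-\alpha)H+\sqrt{1.2\alpha H}\,G_0}\int_{S_h}\mathbb E[M(x)]\prod_{i\le N_\alpha}\psi_i(x)\;e^{\sqrt{(1-\alpha)h}\,\langle G,x-\bar x\rangle-(1-\alpha)h\|x-\bar x\|^2/2}\,q(dx).$$
We may assume $q(S_h)>0$. Let $\mathsf E_\alpha$ denote averaging with respect to the normalized integrand. Let $F(u)=u/(1+u)$, and let $X=\mathsf E_\alpha\psi-1$ for a fresh row. Gaussian integration by parts and the Poisson generator give, with $T=T_\alpha$,
$$\frac d{d\alpha}\mathbb EF(T)=\mathbb E\Big[\frac{T^2}{(1+T)^3}\big(h\|\mathsf E_\alpha x-\bar x\|^2-1.2H\big)\Big]+0.99m'\,\mathbb E\big[F(T(1+X))-F(T)\big].$$
We have the identity
$$F(T(1+X))-F(T)=\frac{TX}{(1+T)^2}-\frac{T^2X^2}{(1+T)^2(1+T+TX)} .$$
Over the fresh row, $X$ has mean zero, and $X\le\rho$. Put $u=\|\mathsf E_\alpha\delta(x)\|^2$. By (12), Jensen's inequality and $\Sigma_K\succeq(1-\rho)I$, the second moment of $X$ is at least
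$$\frac{\|\mathsf E_\alpha d_x\|^4}{2(1+2\rho)^2}\ge(1-C\rho)\frac{u^2}{2\tau^4}.$$
Also $\|\mathsf E_\alpha x-\bar x\|^2\le u+m^{-2}$. Therefore
$$\frac d{d\alpha}\mathbb EF(T)\le\mathbb E\Big[\frac{T^2}{(1+T)^3}\big(hu+1/m-1.2H-0.9\lambda u^2\big)\Big]\le0,$$
because $hu-0.9\lambda u^2\le H/0.9$.

Except with probability $e^{-cm}$, we have $N_1\le m'$. Adding the remaining rows can then only lower $\mathbb EF$, by concavity. If $\int_{S_h}M\,dq>1$ and $G_0\ge0$, the resulting value of $F$ is at least $1/2$. Using (11) and (13) at $\alpha=0$, we obtain
$$\tfrac14\Pr\Big(\int_{S_h}M\,dq>1\Big)\le\mathbb E\min\big(1,e^{-H/3}L_h\big)+e^{-cm},\tag{14}$$
where
$$L_h=\int e^{\langle h\delta_K+\sqrt h\,G,\;x-\bar x\rangle-h\|x-\bar x\|^2/2}\,q(dx).$$

*Continuing the path.* By the strong Markov property, we may take $\sqrt h\,G=W_{s_K+h}-W_{s_K}$. Then
$$\log L_h=\Big[\Lambda(\theta_t,t)-\langle\theta_t,\bar x\rangle+\tfrac t2\|\bar x\|^2\Big]_{t=s_K}^{t=s_K+h}.$$
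Itô's formula gives $d\Lambda(\theta_t,t)=\langle D_t,d\theta_t\rangle-\frac12\|D_t\|^2dt$. Since $x^*-\bar x=\delta_K\perp\bar x$,
$$\log L_h=\int_{s_K}^{s_K+h}\Big(\langle D_t-\bar x,dW_t\rangle-\tfrac12\|D_t-\bar x\|^2dt\Big)+h\langle\bar D_{s_K,s_K+h},\delta_K\rangle .$$
The exponential of the integral has mean one. On the event of Lemma 3, the last term is at most $C\omega h^2/m\le H/4$. After averaging over the conditioning, the right side of (14) is therefore at most $m^{-1/24}+Cm^{-c}$. ∎

#### Step 5: The set $S$ carries enough posterior mass

Let $f=\log\big(\ell/(M\tilde\ell)\big)$ and $S'=S\cap\{f\le f(x^*)+1\}$.

**Lemma 5.** *It is likely under $\mathbb P$ that $\pi(S')\ge m^{-C}$.*

*Proof.* Under $\mathbb P_0$, given $\tau,A,y$ and the trial, $x^*$ has law $\pi$. Except with probability $e^{-cm}$, the oscillation of $f$ on the support is at most $m^C$. We can then partition the support into $m^C$ cells, without reference to $x^*$, on each of which $f$, $P_{V_K}x$ and $\|\delta(x)\|^2$ vary by at most $1/m$.

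Fix a cell $\mathcal C$ and $\xi>0$. Let $\mathcal C'$ consist of those $x\in\mathcal C$ for which
$$\pi\{x'\in\mathcal C:\langle\delta(x),\delta(x')\rangle\ge-1/m\}<\xi .$$
Then
$$0\le\Big\|\int_{\mathcal C'}\delta\,d\pi\Big\|^2\le\pi(\mathcal C')\big[(R^2+1)\xi-\pi(\mathcal C')/m\big],$$
so $\pi(\mathcal C')\le Cm\xi$. Summing over cells gives $\mathbb P_0(\pi(S')<\xi)\le m^C\xi+e^{-cm}$. Take $\xi$ to be a sufficiently high power of $1/m$ and apply (7). ∎

#### Step 6: Completing the proof

By (4) and (5),
$$e^{f(x^*)}=\frac{d\mathbb P}{d\mathbb Q}\prod_{k=0}^K\frac{\phi_{\sigma_k^2}(a_k)}{\nu(a_k)}\,e^{\|\zeta_k-\gamma_kP_{V_k}x^*\|^2/2}.$$
Every chi density is bounded by one, so $\phi_{\sigma_k^2}(a_k)/\nu(a_k)\le(1+\|a_k\|)^2/\sigma_k\le Cm$ on $\mathcal E$. The vectors $\zeta_k-\gamma_kP_{V_k}x^*$ are standard Gaussian in dimension at most $K$. Together with (8), this makes $e^{f(x^*)}\le m^C$ likely. By Lemmas 4 and 5, it is thus likely under $\mathbb P$ that
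$$Z=\frac1{\pi(S')}\int_{S'}\ell\,dp\le m^Ce^{f(x^*)+1}\,\tilde Z\int_SM\,dq\le m^C\tilde Z .$$

For all but a fraction $Cm^{-c}$ of the instances, the informed trial satisfies both this bound and $\mathcal E$ with conditional probability at least $1/2$. By (7), a blind trial then satisfies the bound with probability at least $m^{-C}$. With $N=m^{C+1}$ trials, it is likely that one of them does. On the other side, Proposition 1 and Markov's inequality show that all $N$ trials return at most $mNZ$, except with probability $1/m$.

It remains to evaluate $\Lambda$. We abort if $\|A\|>3\sqrt n$ or if $\|\zeta_k\|>m$ in some trial, which has probability at most $e^{-cm}$. Otherwise $\|\theta\|$ and $s$ are at most $m^C$, and
$$\Lambda(\theta,s)=\int_0^1\langle\theta,D(\alpha\theta,s)\rangle\,d\alpha-\frac12\int_0^s\big(\operatorname{div}D+\|D\|^2\big)(0,u)\,du .$$
Directional derivatives of $\Lambda$ of each fixed positive order are cumulants of bounded variables, and hence are bounded. Finite differences and Riemann sums therefore give $\Lambda$ to within $1$, using polynomially many calls of inverse-polynomial accuracy. ∎

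### A.3 Proof of Theorem 2

We begin with facts used in both lower bounds. Here "w.h.p." means with probability $1-o(1)$.

Let $p_\circ$ be uniform on the sphere of radius $R_0=\sqrt{2J_0/m}=o(1)$, with evidence $Z_\circ$ and posterior $\pi_\circ$. Every prior on this sphere has $J\le\frac m2\log(1+R_0^2)\le J_0$, and its denoiser does not depend on $s$. Put
$$\beta=R_0^2/\tau^2,\qquad \varrho=\frac{\beta}{1+\beta},\qquad \xi_\theta(x)=\frac{\sqrt n\,\langle\theta,x\rangle}{R_0\|\theta\|},$$
using an arbitrary direction when $\theta=0$. Under $p_\circ$, the variable $\xi_\theta$ has density proportional to $(1-\xi^2/n)^{(n-3)/2}$. Since $n=m^2$, for $1\le a\le2\sqrt m$ we have
$$c\,e^{-(a+1)^2/2}\le p_\circ(\xi_\theta\ge a)\le e^{-a^2/2}.\tag{15}$$

**The oracle.** Let $\varepsilon=\exp(-m^\eta)$. The oracle adds to $D$ fresh noise, uniform on $[-\varepsilon/\sqrt n,\varepsilon/\sqrt n]^n$. Suppose an atom has weight $w$ in the tilted prior at some query. Deleting it and renormalizing moves $D$ by at most $2w$. The two answers can then be coupled to agree except with probability $2nw/\varepsilon$.

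**A Gaussian surrogate.** For $x^*\sim p_\circ$, write $x^*=R_0G/\|G\|$ with $G$ standard Gaussian, and put $\bar A=\sqrt{\beta/n}\,A$. Replacing the observation by $y=\tau(\bar AG+z)$ changes the law of $(G,A,y)$ by $O(\sqrt{m/n})=o(1)$ in total variation. The eigenvalues of $\bar A\bar A^\top$ are $\beta(1+O(m^{-1/2}))$ w.h.p.

In the surrogate, $G$ given $(A,y)$ is $\mathcal N(\mu,(I+\bar A^\top\bar A)^{-1})$, with $\mu$ in the row space of $A$. Given $A$, the vector $\mu$ is centered Gaussian with $m$ nonzero covariance eigenvalues $\varrho(1+O(m^{-1/2}))$. Hence $\|\mu\|\le\sqrt{m\varrho}+1$ w.h.p.

Given $A$, the surrogate's log-ratio of likelihood to evidence has mean $\frac12\log\det(I+\bar A\bar A^\top)$ and variance at most $\operatorname{tr}\bar A\bar A^\top$. Densities at total variation distance $o(1)$ have ratio tending to one in probability. In the spherical model we therefore have
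$$\log\big(\ell(x^*)/Z_\circ\big)=\tfrac m2\log(1+\beta)+O_P\big(\sqrt{J_0}\big).\tag{16}$$

**The hard prior.** Now let $\tau=1$, and put
$$\Psi=\tfrac m2\big(\log(1+\beta)-\varrho\big)=(1+o(1))\,J_0^2/m .$$
Our choice of $J_0$ gives $m^\eta\sqrt{J_0}=o(\Psi)$. Draw $x_1,\dots,x_N$ independently from $p_\circ$, where $N=\lceil\exp(m\varrho/2+\Psi/10)\rceil$. Let $p$ be the equal mixture of $p_\circ$ and the uniform law on these points.

Averaged over the points, the experiment is an equal mixture of two worlds. In world 0, $x^*\sim p_\circ$ is independent of the points. In world 1, $x^*=x_1$. Couple the worlds to share $x^*,x_2,\dots,x_N,A,y$.

In world 0, $\mathbb E[Z\mid A,y]=Z_\circ$. In world 1, $Z\ge\ell(x^*)/2N$. By Markov's inequality and (16), the two values of $\log Z$ differ by at least $0.8\Psi$ w.h.p.

Run the estimator on the prior with $x_1$ deleted. This run is the same in both worlds, and its queries are independent of $x_1$ given $(A,y)$. Put $a=\sqrt{m\varrho}+3m^\eta$. Then w.h.p. $\xi_\theta(x_1)\le a$ for all its queries:

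- In world 0, this follows from (15) and a union bound.
- In world 1, pass to the surrogate. For each query, $\langle\theta,G\rangle/\|\theta\|\le\|\mu\|+2m^\eta$ except with probability $\exp(-2m^{2\eta})$. Also $\sqrt n/\|G\|\le1+m^{-1/2}$ w.h.p.

At each such query, the weight of $x_1$ in the full tilted prior is at most
$$\frac1{N\,p_\circ(\xi_\theta\ge a)}\le e^{-\Psi/20},$$
by (15). In each world, the true run therefore agrees with the reduced run except with probability $o(1)+2n\exp(2m^\eta-\Psi/20)=o(1)$.

Thus w.h.p. the output is the same in both worlds, and it is wrong by at least $0.4\Psi\ge J_0^2/3m$ in one of them. The average failure probability is at least $1/2-o(1)$, and some choice of the points attains it.

Finally, $\pi$ equals $(Z_\circ/2Z)\pi_\circ$ plus an atomic measure. So $\mathsf{KL}(\pi_\circ\|\pi)=\log(2Z/Z_\circ)$. As $Z_\circ$ is a known function of $(A,y)$, estimating this divergence is equivalent to estimating $\log Z$. ∎

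### A.4 Proof of Theorem 3

Condition on $\tau$; all bounds are uniform in it. Keep the notation and oracle of A.3. Let $p$ be uniform on $N=\lceil e^m\rceil$ independent points $x_j\sim p_\circ$. With $P_A$ the projection onto the row space of $A$, define
$$\mathcal T=\big\{x:\|\sqrt n\,P_Ax/R_0-\mu\|^2\le m(1-\varrho/2)\big\},\qquad \mathcal G=\mathcal T\cap\{x_1,\dots,x_N\}.$$
In the surrogate, $\|P_AG-\mu\|^2=m(1-\varrho)+O_P(\sqrt m)$, and $m\varrho\gg\sqrt m$. Normalizing $G$ to length $\sqrt n$ moves $P_AG$ by $o_P(1)$. Hence $\mathbb E\pi(\mathcal G)=\Pr(x^*\in\mathcal T)=1-o(1)$.

**Decoupling.** Consider the law under which the points are independent of $(A,y)$, with the same marginals. The true law has density $Z/Z_\circ$ with respect to it. Given $(A,y)$, this density has variance at most $\max\ell/(NZ_\circ)$. By (16) and $\max\ell\le\ell(x^*)e^{\|z\|^2/2}$, the variance is at most $e^{-m/3}$ w.h.p. The two laws are thus $o(1)$ apart in total variation, and we work under the independent one.

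**One query rarely exposes a point of $\mathcal T$.** Fix $\theta$. For $x\sim p_\circ$ and $|\xi|\le2\sqrt m$, we claim
$$\Pr(x\in\mathcal T\mid\xi_\theta(x)=\xi)\le e^{-cm\varrho^2}.\tag{17}$$
The component of $\sqrt n\,x/R_0$ in $\theta^\perp$ is $\sqrt{n-\xi^2}\,G'/\|G'\|$, with $G'$ standard Gaussian on $\theta^\perp$. Let $Y\subset\theta^\perp$ be an $(m-1)$-dimensional subspace of the row space. Except with probability $e^{-cm}$, we have $\|\sqrt n\,P_Yx/R_0-P_YG'\|\le4$. In that case $x\in\mathcal T$ forces $\|P_YG'-P_Y\mu\|\le\sqrt m\,(1-\varrho/5)$. A centered ball has the largest Gaussian measure among balls of its radius, so chi concentration proves (17).

For $N'$ independent points from $p_\circ$ with empirical measure $\hat p$, the relative VC inequality [26] states that
$$\Pr\Big(\sup_{\text{half-spaces }\mathcal H}\frac{p_\circ(\mathcal H)-\hat p(\mathcal H)}{\sqrt{p_\circ(\mathcal H)}}>u\Big)\le4(2N'+1)^{n+1}e^{-N'u^2/4}.$$
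Fix $j$. Except with probability $e^{-3m}$, every half-space $\mathcal H$ of mass at least $m^4/N$ therefore contains at least $Np_\circ(\mathcal H)/3$ of the points other than $x_j$.

Assume this. For $\theta\ne0$, choose $b$ with $p_\circ(\langle\theta,x\rangle>b)=m^4/N$, and put $\varphi(x)=\exp\min(\langle\theta,x\rangle,b)$. Integrating over level sets gives $\sum_{i\ne j}\varphi(x_i)\ge\frac N3\int\varphi\,dp_\circ$. The weight $w_j(\theta)$ of $x_j$ therefore satisfies
$$w_j(\theta)\le\mathbf 1\{\langle\theta,x_j\rangle>b\}+\frac{3\varphi(x_j)}{N\int\varphi\,dp_\circ}.$$
The right side depends on $x_j$ only through $\xi_\theta(x_j)$ and has mean at most $2m^4/N$. For $\theta=0$ the weight is $1/N$. By (15) and (17), every query chosen without access to $x_j$ satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal T}(x_j)\,w_j(\theta)\big]\le2m^4N^{-1}e^{-cm\varrho^2}+3e^{-2m}.$$

**Summing over points.** For each $j$, couple the sampler with its run on the prior without $x_j$. The output of that run is independent of $x_j$, so it lies within $R_0/2$ of $x_j$ with probability at most $e^{-cn}$. Summing over $j$ and over the queries gives
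$$\Pr\big(\operatorname{dist}(\hat x,\mathcal G)\le R_0/2\big)\le o(1)+Ne^{-cn}+2n\,e^{2m^\eta}\big(2m^4e^{-cm\varrho^2}+3Ne^{-2m}\big).$$
This is $o(1)$ because $m\varrho^2\ge cm^{2\eta}$. The sum of this probability and $1-\mathbb E\pi(\mathcal G)$ is $o(1)$ on average over the points, and hence for some choice of them. ∎
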